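# A two squares theorem for persistence blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *persistence block* summarizes a persistence diagram by a sum of characteristic functions of squares, each with side $2\tau$ times the persistence of its center. We ask how many values of the scale parameter $\tau$ are needed to read a region of the diagram from the surrounding region of its blocks. One value never suffices, and neither does any finite set of rational values. Two values can suffice, although the classical problem for translated squares requires three. We find exactly which pairs work, for diagrams and for persistence measures, locally and globally, with no growth assumptions. The four criteria are arithmetic and all different, and one has an exceptional family governed by a parity condition. For a class of algebraic pairs we also prove a stable local inversion formula, which carries over to vectorized persistence blocks.

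## 1 Introduction

Persistent homology records the topological features of a data set in a *persistence diagram*, a multiset of points $(x,y)$ whose coordinates are the birth and the persistence of a feature. Averaging random diagrams leads to the larger class of *persistence measures* [1]. Before they are passed to a learning method, these objects are usually turned into vectors. Adams et al. [2] list several desirable properties of such a summary, among them an interpretable connection with the diagram.

Chan, Islambekov, Luchinsky and Sanders [3] introduced a particularly simple summary. In the version used in their experiments, each point $(x,y)$ is replaced by the square of side $2\tau y$ centered at it. The sum of the characteristic functions of these squares is the *persistence block*, and its weighted integrals over the cells of a grid form the *vectorized persistence block* (VPB). They prove continuity and stability, and they try the five values $\tau=0.1,0.3,0.5,0.7,0.9$.

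Interpreting a block means drawing conclusions about a part of the diagram from the part of the block around it. We ask when this is legitimate. *If the blocks of two diagrams agree on a large enough window around a point, of size proportional to its persistence, must the diagrams agree at that point?* A row of adjacent squares can slide without changing the middle of its block, so a single $\tau$ is not enough. The five values above are not enough either, even when used together.

We answer the question completely for two parameters $\tau\neq\sigma$ in $(0,1)$, together with its global version for infinite diagrams and measures. Put
$$q=\frac{1+\tau}{1-\tau},\qquad r=\frac{1+\sigma}{1-\sigma}.$$
Call the pair *exceptional* if $q$ and $r$ are odd powers of $\sqrt k$, where $k>1$ is a quotient of two odd integers.

| The two blocks determine | if and only if |
|---|---|
| diagrams, globally | $\tau/\sigma$ is irrational |
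| measures, globally | $\tau/\sigma$ and $\log q/\log r$ are irrational |
| diagrams, locally | $\tau,\ \sigma,\ \tau/\sigma$ are irrational and the pair is not exceptional |
| measures, locally | $\tau,\ \sigma,\ \tau/\sigma,\ \log q/\log r$ are irrational |

For many algebraic pairs, such as $\tau=\sqrt2-1$ and $\sigma=2-\sqrt3$, we prove more. The sum of any smooth, compactly supported function over the diagram is exactly a bounded linear functional of the two blocks on a window.

Section 2 discusses earlier work. Section 3 contains the definitions, statements and proofs. Section 4 gives examples, and Section 5 lists what remains open.

## 2 Related Work

Several summaries are known to be invertible. Unweighted Gaussian persistence surfaces determine finite diagrams [4], and continuous persistence landscapes determine q-tame measures [5]. Persistence spheres determine integrable measures and have a Hölder-type inverse bound on compact sets [6]. The rank function can be inverted locally by inclusion–exclusion, because a quadrant has only one corner. Other constructions obtain locality from windows of arbitrarily small radii [7]. A block has only one size of square at each height, and the corners of different squares can cancel. The estimates in [3] go from diagrams to blocks, and we know of no earlier treatment of the local question.

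The closest results come from harmonic analysis. By the *three squares theorem* of Berenstein and Taylor [8], a continuous function on $\mathbb R^2$ is determined by its integrals over all translates of three axis-parallel squares exactly when their sides are pairwise incommensurable. Local versions, with the same condition, are proved in [9, 10]. Two squares with sides $a$ and $b$ never suffice, as $\sin(2\pi x/a)\sin(2\pi y/b)$ shows.

Our question is a Pompeiu problem of this kind, with the translations replaced by the noncommutative group of maps $(x,y)\mapsto(ax+b,ay)$. The theory on symmetric spaces [11] uses rotations, which are absent here. Noncommutativity is what lowers three to two: the two blocks impose a compatibility equation which is trivial for translated squares.

We use Schwartz's theorem on mean-periodic functions [12] and a known deconvolution identity for two intervals [13]. Lemma 3.12 combines two existing ideas. Kari and Szabados [14] apply the Nullstellensatz to dilates of an annihilating polynomial to obtain a product of binomials, and Schmidt and Ward [15] use unit equations to study automorphisms of compact groups. The Diophantine results we need, from [16] and [17], are stated where they are used.

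## 3 Theory

We first turn the equality of blocks into difference equations and construct the counterexamples. We then prove the global criteria, the local criteria and the inversion formula.

### 3.1 Persistence Block

Let $\mathbb H=\mathbb R\times(0,\infty)$. A *persistence measure* is a nonnegative Radon measure on $\mathbb H$. A *diagram* is a locally finite multiset in $\mathbb H$, identified with its counting measure. For $0<\tau<1$, let
$$E_\tau(x,y)=[x-\tau y,\,x+\tau y]\times[(1-\tau)y,\,(1+\tau)y],\qquad \rho_\tau(\mu)=\int\chi_{E_\tau(z)}\,d\mu(z).$$
For a finite diagram, $\rho_\tau$ is the identification map of [3] with length function $2\tau y$. In general, $\rho_\tau(\mu)(s,t)$ is the mass of the compact trapezoid
$$\{(x,y): t/(1+\tau)\le y\le t/(1-\tau),\ |x-s|\le\tau y\},$$
so the block is locally bounded. We extend $\rho_\tau$ linearly to differences of measures. Equality of blocks always means equality almost everywhere.

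A set of parameters *determines* a class of measures if two members with the same blocks are equal. It *locally determines* the class if for every compact $K\subset\mathbb H$ there is a compact $W\subset\mathbb H$ such that two members whose blocks agree on $W$ agree on $K$. The second property implies the first. Only squares meeting $W$ affect the blocks there, so local determination is the same for finite diagrams as for all diagrams.

The maps $g(x,y)=(ax+b,ay)$ with $a>0$ satisfy $gE_\tau(z)=E_\tau(gz)$. Hence
$$\rho_\tau(g_*\mu)=\rho_\tau(\mu)\circ g^{-1}.\tag{3.1.1}$$
Thus windows scale with persistence. Also, a finite counterexample can be moved, with its window, into any rectangle $[0,\alpha]\times[0,\beta]$ of the kind used in [3].

Equation (3.1.1) also permits *smoothing*. Average $g_*\mu$ against a smooth probability density supported near the identity. The group acts simply transitively on $\mathbb H$, so the result has a smooth density, and it tends to $\mu$ vaguely as the support shrinks. If a block of $\mu$ vanishes on an open set, the smoothed block eventually vanishes on any given compact subset.

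Fix $\tau\ne\sigma$, and let $q,r$ be as in the introduction. Note that $q$ is rational exactly when $\tau$ is. For a function $u$ on $\mathbb H$, define
$$S_cu(x,y)=u(x+cy,y),\qquad V_au(x,y)=u(x,ay),\qquad \Delta_c=S_c-S_{-c}.$$
Then $V_aS_c=S_{ac}V_a$. For any operator $F$ we write $F^{[a]}=V_aFV_a^{-1}$.

A *shear polynomial* is a finite sum $F=\sum a_iS_{c_i}$. Its *shifts* are the $c_i$, and its *symbol* is $\widehat F(z)=\sum a_ie^{c_iz}$. On the row $u_y=u(\cdot,y)$ it acts as a difference operator $F_y$ with shifts $c_iy$. In particular, $\Delta_c$ acts as $d_{cy}$, where $d_cf(x)=f(x+c)-f(x-c)$. Finally, put
$$A=(V_q-1)\Delta_\tau,\qquad B=(V_r-1)\Delta_\sigma .$$

**Lemma 3.1.** *Suppose both blocks of $\mu$ vanish on an open set $W$. Assume either that $d\mu=u\,dx\,dy/y$ with $u$ smooth, or that $\mu$ is a difference of diagrams and $u(z)=\mu(\{z\})$. Then $Au(x,y)=0$ if $(x,(1+\tau)y)\in W$, and $Bu(x,y)=0$ if $(x,(1+\sigma)y)\in W$.*

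*Proof.* In the smooth case,
$$\rho_\tau(\mu)(x,(1+\tau)y)=\int_y^{qy}\!\int_{x-\tau b}^{x+\tau b}u(a,b)\,da\,\frac{db}b=yR_\tau u(x,y),\tag{3.1.2}$$
where $R_\tau=\int_1^q\int_{-\tau}^{\tau}V_aS_c\,dc\,da$. Applying $y\partial_x\partial_y$ gives $Au$.

In the discrete case, the distribution $\partial_s\partial_t\chi_{E_\tau(z)}$ has mass $1$ at the lower left and upper right corners, and mass $-1$ at the other two. The height $(1+\tau)y$ is the top of the squares centered at height $y$ and the bottom of those centered at height $qy$. Hence the mass of $\partial_s\partial_t\rho_\tau(\mu)$ at $(x,(1+\tau)y)$ is $Au(x,y)$. The same arguments apply to $\sigma$. ∎

The equations $Au=Bu=0$ link different rows. Comparing the two routes from height $y$ to height $qry$ gives an equation within one row. Define
$$P=\Delta_{\sigma}\Delta_{\sigma qr}\Delta_{\tau q}\Delta_{\tau r}-\Delta_{\tau}\Delta_{\tau qr}\Delta_{\sigma q}\Delta_{\sigma r},\qquad C(a,b)=\Delta_{\tau a}\Delta_{\sigma b}-\Delta_{\sigma a}\Delta_{\tau b}.$$

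**Lemma 3.2.** *Let $\mathcal I$ be a left ideal containing $A$ and $B$, in an algebra of operators containing all $S_c$ and $V_a$.*

1. *We have $P\in\mathcal I$, and $\widehat P$ vanishes to order exactly $6$ at $0$.*
2. *If $F\Delta_\tau\in\mathcal I$, then $F^{[q]}\Delta_\tau\in\mathcal I$. If $F\Delta_\sigma\in\mathcal I$, then $F^{[r]}\Delta_\sigma\in\mathcal I$.*
3. *If $Q>1$ is an integer power of both $q$ and $r$, then $0\neq C(1,Q)\in\mathcal I$.*

*Proof.* Substituting $A=\Delta_{\tau q}V_q-\Delta_\tau$ and $B=\Delta_{\sigma r}V_r-\Delta_\sigma$ verifies the identity
$$P=\Delta_{\sigma r}\Delta_{\tau q}\bigl(\Delta_{\tau qr}V_qB-\Delta_{\sigma qr}V_rA\bigr)+\Delta_{\tau qr}\Delta_{\sigma r}\Delta_{\sigma q}A-\Delta_{\sigma qr}\Delta_{\tau q}\Delta_{\tau r}B.\tag{3.1.3}$$
Since $\widehat\Delta_c(z)=2\sinh cz$, Taylor expansion gives
$$\widehat P(z)=\tfrac83(\tau\sigma qr)^2(\sigma^2-\tau^2)(q^2-1)(r^2-1)z^6+O(z^8).$$
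This proves (1). Statement (2) follows from $F^{[q]}\Delta_\tau=V_qF\Delta_\tau-F^{[q]}A$ and its analogue for $\sigma$.

In (3), the operators $(V_Q-1)\Delta_\tau$ and $(V_Q-1)\Delta_\sigma$ are left multiples of $A$ and $B$, and
$$C(1,Q)=\Delta_{\tau Q}(V_Q-1)\Delta_\sigma-\Delta_{\sigma Q}(V_Q-1)\Delta_\tau .$$
Its symbol begins with $\frac23\tau\sigma Q(\sigma^2-\tau^2)(Q^2-1)z^4$, so it is nonzero. ∎

We will twice use the following identity. If $q=k^{m/2}$ and $r=k^{n/2}$ with $m,n$ odd, then
$$\sqrt k\;\frac{\tau+\sigma}{\tau-\sigma}=\sqrt k\;\frac{qr-1}{q-r}=k^{(1-n)/2}\,\frac{k^{(m+n)/2}-1}{k^{(m-n)/2}-1}.\tag{3.1.4}$$
The next lemma proves the necessity of all the conditions in the introduction.

**Lemma 3.3.**

1. *A finite set of pairwise commensurable parameters does not determine diagrams.*
2. *If $\log q/\log r$ is rational, then $\{\tau,\sigma\}$ does not determine persistence measures.*
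3. *If $\tau$ or $\sigma$ is rational, or if the pair is exceptional, then $\{\tau,\sigma\}$ does not locally determine diagrams.*

*Proof.* (1) Let every parameter be an integer multiple of $\tau_0>0$. The $\tau$-block of the row $\{(x_0+2\tau_0i,1):i\in\mathbb Z\}$ equals $\tau/\tau_0$ on the strip $|t-1|\le\tau$ and $0$ elsewhere, whatever $x_0$ is.

(2) Write $q,r$ as integer powers of some $\kappa>1$. By (3.1.2), the two measures $\bigl(1\pm\cos(2\pi\log y/\log\kappa)\bigr)\,dx\,dy/y^2$ have the same blocks.

(3) By (1) and symmetry, we may assume that $\tau/\sigma$ is irrational, and that either $\tau$ is rational or the pair is exceptional. Put $\kappa=q$ in the first case and $\kappa=\sqrt k$ in the second. Choose an odd prime $p$ dividing neither the numerator nor the denominator of $\kappa^2$. For a large integer $J$, let
$$Y_J=\{\kappa^j,\ p\kappa^j:|j|\le J\},\qquad \epsilon(\kappa^j)=1,\quad\epsilon(p\kappa^j)=-1.$$

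*Claim.* There are $\omega>0$ and a constant $\eta$ such that $d_{\sigma y}f=\eta\,d_{\tau y}f$ for all $y\in Y_J$ and all $f$ with $f(x+\omega)=-f(x)$. Here $\eta=0$ in the first case and $\eta=\pm1$ in the second.

*Proof of Claim.* In the first case the heights are rational, and we choose $\omega$ so that every $\sigma y$ lies in $\omega\mathbb Z$.

In the second case, put $c_y=(\tau-\sigma)y$ if the exponent $j$ of $y$ is even, and $c_y=(\tau+\sigma)y$ if it is odd. Since $k$ is a quotient of odd integers, $(k^i-1)/(k-1)$ has 2-adic valuation $0$ for odd $i$ and positive valuation for even $i\ne0$. The nonzero integers $(m\pm n)/2$ have opposite parity. Therefore (3.1.4) is a rational number of nonzero 2-adic valuation.

It follows that the numbers $c_y/(\tau-\sigma)$ are rational, with one valuation for all even $j$ and another for all odd $j$. Let $\omega$ be the positive generator of the group generated by the $c_y$. Then $c_y/\omega$ is odd for one parity of $j$ and even for the other. For $f$ as above,
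$$d_{\sigma y}f=(-1)^{j+c_y/\omega}d_{\tau y}f,$$
and the sign does not depend on $y$. □

Let $e(i\omega)=(-1)^i$ for $i\in\mathbb Z$, and let $e=0$ elsewhere. Define
$$u_y=\epsilon(y)\Bigl(\prod_{y'\in Y_J\setminus\{y\}}d_{\tau y'}\Bigr)e\qquad(y\in Y_J),$$
and let all other rows be zero. Then $u$ is a difference of two diagrams.

Each $\tau y'/\omega$ is irrational. Hence $d_{\tau y'}$ cannot annihilate a nonzero $\omega$-antiperiodic function with locally finite support, since that support would be invariant under a dense group. So $u_1\neq0$, and after a horizontal translation $u(0,1)\ne0$.

The row at height $y$ contributes $f_y(s)\chi_{[(1-\tau)y,(1+\tau)y]}(t)$ to the $\tau$-block, where $f_y$ is an antiperiodic step function with jumps $d_{\tau y}u_y$. An antiperiodic step function is determined almost everywhere by its jumps. Thus $f_y=\epsilon(y)f$ for a single function $f$. By the Claim, the corresponding function for the $\sigma$-block is $\eta\epsilon(y)f$.

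Fix a compact range of $t$ and take $J$ large. For almost every such $t$, the interval $[t/(1+\tau),t/(1-\tau)]$ contains equally many heights of each sign, because $q$ is a power of $\kappa$. The same holds for $\sigma$ when $\eta\ne0$. Both blocks therefore vanish on any prescribed compact set, while $u(0,1)\neq0$. ∎

### 3.2 Global Determination

For a continuous $f:\mathbb R\to\mathbb C$, let $\mathcal V(f)$ be the closed linear span of its translates, in the topology of locally uniform convergence. Put
$$\operatorname{sp}f=\{\xi\in\mathbb C\setminus\{0\}:e^{\xi x}\in\mathcal V(f)\}.$$
Schwartz's theorem [12] states that a proper closed translation-invariant subspace of $C(\mathbb R)$ is the closed span of the functions $x^je^{\xi x}$ that it contains.

**Lemma 3.4.** *Let $F\neq0$ be a shear polynomial, let $y>0$, and let $f$ be continuous.*

1. *We have $\operatorname{sp}(F_yf)\subset\operatorname{sp}f\subset\operatorname{sp}(F_yf)\cup\{\xi:\widehat F(\xi y)=0\}$.*
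2. *If $P_yf=0$ and $\operatorname{sp}f=\emptyset$, then $f$ is a polynomial of degree at most $5$.*

*Proof.* We have $\mathcal V(F_yf)\subset\mathcal V(f)$. The operator $F_y$ maps $\mathcal V(f)$ into $\mathcal V(F_yf)$ and multiplies $e^{\xi x}$ by $\widehat F(\xi y)$. This gives (1).

In (2), $\mathcal V(f)$ lies in the kernel of $P_y$, so it is proper. If it contains $x^je^{\xi x}$, it contains $x^ie^{\xi x}$ for all $i\le j$. Then $\xi=0$, and $j\le5$ by Lemma 3.2(1). Now apply Schwartz's theorem. ∎

We next exclude polynomial rows, in a form that also serves the local problem. Put
$$\Lambda=qr,\qquad h=2(\tau+\sigma)\Lambda^2,\qquad Y=[\Lambda^{-1},\Lambda],$$
and consider the conditions
$$R_\tau u=0\ \text{ on }[-4h,4h]\times[\Lambda^{-1},r\Lambda],\qquad R_\sigma u=0\ \text{ on }[-4h,4h]\times[\Lambda^{-1},q\Lambda].\tag{3.2.1}$$

**Lemma 3.5.** *Suppose $\log q/\log r$ is irrational. Let $u$ be smooth and satisfy (3.2.1), and suppose each row $u_y$, $y\in Y$, is a polynomial of degree at most $5$ on $[-2h,2h]$. Then $u=0$ on $[-2h,2h]\times Y$.*

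*Proof.* Write $u=\sum_{j\le n}m_j(y)x^j$ on this rectangle, with $m_j$ smooth. If $|x|\le h$ and $y,qy\in Y$, then (3.1.2) is a polynomial in $x$ whose coefficient of $x^n$ is $2\tau\int_y^{qy}m_n$. Hence a primitive $G$ of $m_n$ satisfies $G(qy)=G(y)$, and likewise $G(ry)=G(y)$, whenever both arguments lie in $Y$.

On $[1,\Lambda)$, send $y$ to $qy$ if $y<r$ and to $y/r$ otherwise. In the coordinate $\log y$ this is an irrational rotation, and it preserves $G$. So $G$ is constant on $[1,\Lambda)$, and hence on $Y$. Thus $m_n=0$, and we descend on $n$. ∎

**Theorem 3.6.** *The pair $\{\tau,\sigma\}$ determines diagrams if and only if $\tau/\sigma$ is irrational. It determines persistence measures if and only if $\tau/\sigma$ and $\log q/\log r$ are both irrational.*

*Proof.* Necessity is Lemma 3.3. Assume $\tau/\sigma$ is irrational, and let $u$ be any function with continuous rows such that $Au=Bu=0$ on $\mathbb H$. Then $Pu=0$ by (3.1.3).

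The function $d_{\tau y}u_y$ is unchanged when $y$ is replaced by $yq^{-j}$, so it is annihilated by every $P_{yq^{-j}}$. A point $\xi$ of its spectrum would satisfy $\widehat P(\xi yq^{-j})=0$ for all $j\ge0$. This is impossible, because the zeros of $\widehat P$ do not accumulate at $0$. The same holds for $\sigma$.

By Lemma 3.4(1), any $\xi\in\operatorname{sp}u_y$ therefore has both $\tau y\xi$ and $\sigma y\xi$ in $\pi i\mathbb Z$. Since $\tau/\sigma$ is irrational, $\operatorname{sp}u_y$ is empty. So every row is a polynomial of degree at most $5$.

For two diagrams with equal blocks, apply this to the rows of their difference, each convolved with one continuous bump function. If some row were nonzero, a narrow bump would produce a nonzero polynomial vanishing on an interval. Hence the diagrams are equal.

For two measures with equal blocks, apply it to the density $u$ of their smoothed difference. If $\log q/\log r$ is irrational, Lemma 3.5 and (3.1.1) give $u=0$ everywhere. A vague limit completes the proof. ∎

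**Corollary 3.7.** *Suppose $\tau/\sigma$ and $\log q/\log r$ are irrational. Persistence measures $\mu_n$ converge vaguely to a persistence measure $\mu$ if and only if both of their blocks converge to those of $\mu$ in $L^2_{\rm loc}(\mathbb H)$.*

*Proof.* By Fubini's theorem, almost every trapezoid has $\mu$-null boundary. Vague convergence thus gives locally bounded convergence of the blocks almost everywhere.

Conversely, if a compact $W$ contains all squares centered in $K$, then $\int_W\rho_\tau(\mu_n)\ge4\tau^2\int_Ky^2\,d\mu_n$. So the sequence is vaguely relatively compact, and each limit point equals $\mu$ by Theorem 3.6. ∎

### 3.3 Local Determination

The proof of Theorem 3.6 follows a frequency down to the boundary of $\mathbb H$. In a bounded window we instead follow it up and down, using the two parameters alternately.

**Theorem 3.8.** *The pair $\{\tau,\sigma\}$ locally determines persistence measures if and only if $\tau$, $\sigma$, $\tau/\sigma$ and $\log q/\log r$ are all irrational. In that case, two measures whose blocks agree on*
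$$W_0=(-5h,5h)\times(\Lambda^{-1},\Lambda^2)$$
*agree on $K_0=(-2h,2h)\times(\Lambda^{-1},\Lambda)$.*

*Proof.* Necessity is Lemma 3.3. Every compact set is covered by finitely many sets $gK_0$, so it suffices to prove the last statement. Conditions (3.2.1) involve the blocks only on a compact subset of $W_0$. By smoothing, it is enough to show that a smooth $u$ satisfying (3.2.1) vanishes on $K_0$.

*Step 1: extending the rows.* The functions $Au$ and $Bu$ vanish on the respective rectangles in (3.2.1). At a height $y\in Y$, the coefficients in (3.1.3) move $x$ by at most $h$. Hence $P_yu_y=0$ on $[-3h,3h]$.

The symbol $\widehat P$ is even and nonconstant, so the extreme shifts of $P_y$ are $\pm h_y$ with $0<h_y\le h$. Solving repeatedly for the extreme terms extends the restriction of $u_y$ to $[-3h-h_y,3h+h_y]$ to a continuous function $\tilde u_y$ with $P_y\tilde u_y=0$ on $\mathbb R$.

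If $y,qy\in Y$, the function $d_{\tau qy}\tilde u_{qy}-d_{\tau y}\tilde u_y$ vanishes on $[-2h,2h]$. It is annihilated by $P_yP_{qy}\neq0$, whose shifts lie in $[-2h,2h]$. Solving for extreme terms again shows that it vanishes identically. Arguing likewise for $\sigma$, we get
$$d_{\tau qy}\tilde u_{qy}=d_{\tau y}\tilde u_y,\qquad d_{\sigma ry}\tilde u_{ry}=d_{\sigma y}\tilde u_y\tag{3.3.1}$$
on $\mathbb R$, whenever the heights involved lie in $Y$.

*Step 2: the spectra are empty.* Fix $\xi\ne0$. Let $\Sigma$, $\Sigma_\tau$ and $\Sigma_\sigma$ be the sets of $y\in Y$ for which $\xi$ lies in the spectrum of $\tilde u_y$, $d_{\tau y}\tilde u_y$ and $d_{\sigma y}\tilde u_y$, respectively. The set $\Sigma$ is finite, since its elements satisfy $\widehat P(\xi y)=0$.

By Lemma 3.4(1), $\Sigma$ contains the other two sets. Moreover, $\sigma y\xi\in\pi i\mathbb Z$ for $y\in\Sigma\setminus\Sigma_\sigma$, and similarly for $\tau$. Consequently $\Sigma=\Sigma_\tau\cup\Sigma_\sigma$, and any two elements of $\Sigma\setminus\Sigma_\sigma$, or of $\Sigma\setminus\Sigma_\tau$, have rational ratio.

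Suppose $y\in\Sigma_\tau$. By (3.3.1), all of $yq^{\mathbb Z}\cap Y$ lies in $\Sigma_\tau$. The two largest elements of this set exceed $\Lambda/q^2=r/q$. Their ratio $q$ is irrational, so one of them lies in $\Sigma_\sigma$. In the same way, if $y'\in\Sigma_\sigma$, the two smallest elements of $y'r^{\mathbb Z}\cap Y$ are less than $r^2/\Lambda=r/q$, and one of them lies in $\Sigma_\tau$.

If $\Sigma$ is nonempty, we thus obtain an infinite sequence in $\Sigma$ which lies alternately below and above $r/q$. Each upward step multiplies by a positive power of $q$, and each downward step divides by a positive power of $r$. Since $\Sigma$ is finite, some height repeats. This gives $q^a=r^b$ with positive integers $a,b$, a contradiction.

Every $\tilde u_y$ therefore has empty spectrum. Lemmas 3.4(2) and 3.5 finish the proof. ∎

The rectangle $K_0$ contains both squares centered at $(0,1)$. For $\tau,\sigma\le\frac12$, the sides of $W_0$ are at most an absolute constant times the side of the larger square.

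For diagrams we can also use divisibility. Shear polynomials form the group ring $\mathbb C[\mathbb R]$. Any finitely many of them lie in a Laurent polynomial ring $\mathbb C[\Gamma]$, where $\Gamma\subset\mathbb R$ is a finitely generated group. This ring has unique factorization, and its units are the monomials. We call nonzero shear polynomials *coprime* if no non-unit divides all of them.

Write $c\sim c'$ if $c/c'$ is a nonzero rational. A *direction* of $F$ is the class, under $\sim$, of the difference of the endpoints of an edge of its Newton polytope. Newton polytopes add under multiplication, so every direction of a factor is a direction of the product. A nonzero non-unit has at least one direction, and only finitely many. Hence nonzero polynomials with no direction common to all are coprime.

**Lemma 3.9.** *Let $L_1,\dots,L_n$ be coprime difference operators with shifts in $[-a,a]$. If $f:\mathbb R\to\mathbb C$ has finite support and every $L_jf$ vanishes on $[-a,a]$, then $f(0)=0$.*

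*Proof.* Identify $f$ with $\sum f(x)S_{-x}$, so that the $L_j$ act by multiplication. Write $L_jf=g_j^-+g_j^+$, with shifts in $(-\infty,-a)$ and $(a,\infty)$ respectively. Comparing the terms with positive shifts in $L_1L_jf=L_jL_1f$ gives $L_1g_j^+=L_jg_1^+$ for all $j$.

By coprimality, $g_1^+=L_1f^+$ for some $f^+$, and then $g_1^-=L_1(f-f^+)$. Smallest shifts add under multiplication, and so do largest shifts. Thus $f^+$ has only positive shifts and $f-f^+$ only negative ones. ∎

**Theorem 3.10.** *The pair $\{\tau,\sigma\}$ locally determines diagrams if and only if $\tau$, $\sigma$ and $\tau/\sigma$ are irrational and the pair is not exceptional.*

*Proof.* Necessity is Lemma 3.3. For sufficiency, Theorem 3.8 allows us to assume that $q=\kappa^m$ and $r=\kappa^n$ with coprime positive integers $m,n$. By symmetry, we may also assume that either $q^2$ is irrational or both $q^2$ and $r^2$ are rational.

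In the algebra spanned by the $S_cV_a$, let $\mathcal I$ be the set of $Z$ with the following property. For each compact $K$ there is a compact $W$ such that $Zu=0$ on $K$ whenever $u$ is a difference of finite diagrams whose blocks agree on $W$. This is a left ideal, and it contains $A$ and $B$ by Lemma 3.1. We must show that $1\in\mathcal I$. Lemma 3.9, applied to the rows of $Zu$, gives the rule
$$F_1Z,\dots,F_NZ\in\mathcal I\ \text{ with }F_1,\dots,F_N\text{ coprime}\quad\Longrightarrow\quad Z\in\mathcal I.\tag{3.3.2}$$

It is enough to prove that $\Delta_\tau\in\mathcal I$. Indeed, $\Delta_\tau\Delta_\sigma$ is then in $\mathcal I$, and so is $\Delta_{\tau r}\Delta_\sigma$ by Lemma 3.2(2). Since $r$ is irrational, (3.3.2) gives $\Delta_\sigma\in\mathcal I$. Since $\tau/\sigma$ is irrational, it then gives $1\in\mathcal I$.

By Lemma 3.2 and (3.3.2), it therefore suffices to find a coprime family among the polynomials $P^{[q^j]}$ and $C(1,Q)^{[q^j]}$, where $j\ge0$ and $Q>1$ is a common power of $q$ and $r$.

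*Case 1: no positive integer power of $q$ is rational.* For given $c,c'$, the relation $cq^j\sim c'$ holds for at most one $j$. So $P$ and $P^{[q^j]}$ have no common direction when $j$ is large.

*Case 2: some positive integer power of $q$ is rational, but $q^2$ is not.* Choose $Q$ rational. The shifts of $C(1,Q)$ lie in the rational plane $\Pi=\mathbb Q\tau+\mathbb Q\sigma$. A direction $c$ common to $C(1,Q)^{[q^j]}$ for $j=0,1,2$ would satisfy $c,\,c/q,\,c/q^2\in\Pi$. Then $q$ would be a real quadratic irrational. As a power of $q$ is rational, its conjugate would be $-q$, making $q^2$ rational. So these three polynomials are coprime.

*Case 3: $q^2$ and $r^2$ are rational.* Now $k=\kappa^2$ is rational, $m$ and $n$ are odd, and $\Pi$ is the quadratic field $\mathbb Q(\kappa)$. Let $Q=\kappa^{mn}$ and write $Q^2=k_1/k_2$ in lowest terms. Since the pair is not exceptional, $k_1-k_2$ is odd.

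Suppose a non-unit $F$ divides $C(a,b)=C(1,b/a)^{[a]}$ for all $a<b$ in $\{1,Q,Q^2,Q^3\}$. After multiplying by units, $F$ and its cofactors have their shifts in $\Pi$. Let $c$ be a direction of $F$.

In the basis $\tau,\sigma$, the Newton polygon of $C(1,Q^2)$ is the octagon with vertices $(\pm1,\pm Q^2)$ and $(\pm Q^2,\pm1)$. Its directions are $\tau$, $\sigma$ and $\tau\pm\sigma$. Those of $C(Q,Q^3)$ are $Q$ times these, and (3.1.4) gives
$$Q(\tau\pm\sigma)\sim\tau\mp\sigma.\tag{3.3.3}$$
The numbers $\tau,\sigma$ have field norm $1$, while $Q\tau,Q\sigma$ have negative norm. Neither of the former is therefore a rational multiple of either of the latter. It follows that $c\sim\tau+\sigma$ or $c\sim\tau-\sigma$.

Choose a linear functional $\ell:\Pi\to\mathbb Q$ with kernel $\mathbb Qc$ whose maximum on the polygon of $F$ is attained along an edge. The *top part* of a polynomial is the sum of its terms that maximize $\ell$. The top part of $F$ is not a monomial. Hence it vanishes under a substitution $S_x\mapsto\psi(x)$, where $\psi$ is a homomorphism to $\mathbb C^*$ from a lattice in $\Pi$ containing all the shifts involved. Top parts multiply, so $\psi$ annihilates the top part of every $C(a,b)$.

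For $a\in\{1,Q,Q^2,Q^3\}$, relation (3.3.3) gives $|\ell(\tau a)|=|\ell(\sigma a)|\neq0$. Let $\alpha_a$ and $\beta_a$ be the signs of $\ell(\tau a)$ and $\ell(\sigma a)$. Both signs are unchanged under $a\mapsto Q^2a$. By (3.3.3), their product changes sign under $a\mapsto Qa$.

The two products in $C(a,b)$ have the same maximum of $\ell$, so the difference of their top parts is either zero or the top part of $C(a,b)$. In either case,
$$\alpha_a\beta_b\,\psi(\alpha_a\tau a+\beta_b\sigma b)=\beta_a\alpha_b\,\psi(\beta_a\sigma a+\alpha_b\tau b).$$
With $c_a=(\alpha_a\tau-\beta_a\sigma)a$, this says that $\alpha_a\beta_a\psi(c_a)$ is independent of $a$. So for some $\zeta\in\mathbb C^*$,
$$\psi(c_1)=\psi(Q^2c_1)=\zeta,\qquad\psi(c_Q)=\psi(Q^2c_Q)=-\zeta.$$
Since $k_2Q^2=k_1$, we obtain both $\zeta^{k_1}=\zeta^{k_2}$ and $(-\zeta)^{k_1}=(-\zeta)^{k_2}$. This is impossible because $k_1-k_2$ is odd. Hence the $C(a,b)$ are coprime, which completes the proof. ∎

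### 3.4 Inversion and Vectorization

We now strengthen uniqueness to a stable formula. Call a real number $\theta$ *Diophantine* if there are $c,N>0$ with $\operatorname{dist}(n\theta,\mathbb Z)\ge cn^{-N}$ for all $n\ge1$. Irrational algebraic numbers are Diophantine by Liouville's theorem. If $q,r>1$ are algebraic and $\log q/\log r$ is irrational, then this quotient is Diophantine by the lower bound for linear forms in logarithms [17, Theorem 3.1].

Let $\mathcal E'$ be the convolution algebra of compactly supported distributions on $\mathbb R$. The following lemma is known (see [13]), and we include the short proof.

**Lemma 3.11.** *If $a,b>0$ and $b/a$ is Diophantine, there are $\alpha,\beta\in\mathcal E'$ with $\alpha*\chi_{[0,a]}+\beta*\chi_{[0,b]}=\delta_0$.*

*Proof.* On $\mathbb R/a\mathbb Z$, the equation $\beta*(\delta_0-\delta_b)=\delta_0'$ has a solution whose Fourier coefficients grow polynomially. Lift it to $\beta\in\mathcal E'$ using a partition of unity. Then $\gamma=\delta_0'-\beta*(\delta_0-\delta_b)$ has zero periodization, so $\alpha=\sum_{j\ge0}\gamma*\delta_{ja}$ has compact support. It satisfies $\alpha*(\delta_0-\delta_a)=\gamma$. Integrating once gives the identity. ∎

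We also need the theorem of Evertse, Schlickewei and Schmidt [16, Theorem 1.1]. If $U\subset(\mathbb C^*)^m$ is a subgroup of finite rank $\varrho$ and $b_1,\dots,b_m\in\mathbb C^*$, then the equation $b_1x_1+\dots+b_mx_m=1$ has at most $\exp((6m)^{3m}(\varrho+1))$ solutions in $U$ with no vanishing subsum.

**Lemma 3.12.** *If $\tau$ and $\sigma$ are algebraic, the ideal of $\mathbb C[\mathbb R]$ generated by the $P^{[q^j]}$, $j\ge0$, contains a finite product of operators $\Delta_c$ with $c>0$ algebraic.*

*Proof.* Write $P=\sum_{i=1}^na_iS_{c_i}$ with distinct $c_i$ and nonzero $a_i$. Let $\nu=[\mathbb Q(\tau,\sigma):\mathbb Q]$, and take an integer $J\ge2^n\exp((6n)^{3n}(n\nu+1))$. The numbers $c_iq^j$ with $0\le j\le J$ generate a free abelian group $\Gamma$ of rank at most $\nu$.

Suppose a homomorphism $\psi:\Gamma\to\mathbb C^*$ annihilates $P^{[q^j]}$ for $0\le j\le J$. For each $j$, choose a minimal nonempty vanishing subsum of $\sum_ia_i\psi(c_iq^j)$. It has at least two terms. Dividing it by the negative of its first term gives a solution, with no vanishing subsum, of one of at most $2^n$ equations of the above type. The groups involved have rank at most $n\nu$.

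Two values $j\ne j'$ must give the same subset of indices and the same solution. Hence $\psi(c)=1$ for one of the finitely many numbers
$$c=|(c_i-c_{i'})(q^j-q^{j'})|,\qquad i\ne i',\quad j\ne j'.$$
The product of all the corresponding $\Delta_c$ thus vanishes at every such $\psi$. By the Nullstellensatz, a power of this product lies in the ideal. ∎

**Theorem 3.13.** *Let $\tau,\sigma$ be algebraic and satisfy the conditions of Theorem 3.8, and suppose no positive integer power of $q$ is rational. Then there is an integer $n$ with the following property. For each compact $K\subset\mathbb H$ there are a compact $W\subset\mathbb H$ and a constant $M$ such that, for every smooth $\varphi$ supported in $K$, there are smooth $g_1,g_2$ supported in $W$ with $\|g_i\|_{C^1}\le M\|\varphi\|_{C^n}$ and*
$$\int\varphi\,d\mu=\int_W\bigl(g_1\,\rho_\tau(\mu)+g_2\,\rho_\sigma(\mu)\bigr)\,ds\,dt\tag{3.4.1}$$
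*for all persistence measures $\mu$. In particular, for any two persistence measures $\mu,\mu_0$,*
$$\Bigl|\int\varphi\,d(\mu-\mu_0)\Bigr|\le M\|\varphi\|_{C^n}\Bigl(\|\rho_\tau(\mu-\mu_0)\|_{L^1(W)}+\|\rho_\sigma(\mu-\mu_0)\|_{L^1(W)}\Bigr).$$

*Proof.* For $\alpha\in\mathcal E'$, define operators on $C^\infty(\mathbb H)$ by the distributional integrals
$$S(\alpha)=\int S_c\,\alpha(dc),\qquad V(\alpha)=\int V_{e^s}\,\alpha(ds).$$
Both $S$ and $V$ turn convolution into composition. The algebra these operators generate contains $X=y\partial_x=S(-\delta_0')$ and $y\partial_y=V(-\delta_0')$, as well as $R_\tau$ and $R_\sigma$.

Let $\mathcal L$ be the left ideal generated by $R_\tau$ and $R_\sigma$. By (3.1.2), $A=X(1+y\partial_y)R_\tau$, and similarly for $B$. So Lemma 3.2 applies to $\mathcal L$. We show that $1\in\mathcal L$.

*Step 1: $\mathcal L$ contains a power of $X$.* We have $\Delta_c=XS(\chi_{[-c,c]})$. By Lemma 3.11, whenever $c/c'$ is algebraic and irrational,
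$$X\in(\Delta_c,\Delta_{c'})\quad\text{in the commutative ring }S(\mathcal E').\tag{3.4.2}$$

Let $F$ be the product in Lemma 3.12. By Lemma 3.2, $F^{[q^j]}\Delta_\tau\in\mathcal L$ for all $j\ge0$. Choose $j$ so that $cq^j/c'$ is irrational for all factors $\Delta_c,\Delta_{c'}$ of $F$. A prime ideal of $S(\mathcal E')$ containing $F$ and $F^{[q^j]}$ contains a factor of each, so it contains $X$ by (3.4.2). Hence some power $X^N$ lies in $(F,F^{[q^j]})$, and $X^N\Delta_\tau\in\mathcal L$.

Now $X^N\Delta_\tau\Delta_\sigma\in\mathcal L$. Since $X^{[r]}=rX$, Lemma 3.2(2) gives $X^N\Delta_{\tau r}\Delta_\sigma\in\mathcal L$. Two applications of (3.4.2) give first $X^{N+1}\Delta_\sigma\in\mathcal L$ and then $X^{N+2}\in\mathcal L$.

*Step 2: if $X^{j+1}\in\mathcal L$, then $X^j\in\mathcal L$.* Since $X^jV_a=a^{-j}V_aX^j$, we have
$$X^jR_\tau=V\bigl(e^{(1-j)s}\chi_{[0,\log q]}\bigr)\,S(\chi_{[-\tau,\tau]})\,X^j.$$
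The distribution $\chi_{[-\tau,\tau]}-2\tau\delta_0$ has integral zero, so it is the derivative of an element of $\mathcal E'$. Thus $S(\chi_{[-\tau,\tau]})X^j-2\tau X^j\in\mathcal L$. It follows that
$$V\bigl(e^{(1-j)s}\chi_{[0,\log q]}\bigr)X^j\in\mathcal L,$$
and the same holds with $r$ in place of $q$. Multiplication by $e^{(1-j)s}$ is an automorphism of $\mathcal E'$, and $\log q/\log r$ is Diophantine. Lemma 3.11 therefore gives $X^j\in\mathcal L$.

*Step 3: transposition.* By Steps 1 and 2, $1=Z_1R_\tau+Z_2R_\sigma$ for some $Z_1,Z_2$ in the algebra. With respect to $dx\,dy/y$, the transposes of $S_c$ and $V_a$ are $S_{-c}$ and $V_{1/a}$. Hence the transposes $Z_i'$ lie in the same algebra. They lose a fixed number of derivatives, and they send functions supported in $K$ to functions supported in a fixed compact set. Put
$$g_1(s,t)=(1+\tau)t^{-2}(Z_1'\varphi)\bigl(s,t/(1+\tau)\bigr),$$
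and define $g_2$ likewise. By (3.1.2), formula (3.4.1) holds whenever $\mu$ has a smooth, compactly supported density. Fubini's theorem and continuity then give
$$\varphi(z)=\int_{E_\tau(z)}g_1+\int_{E_\sigma(z)}g_2\qquad\text{for all }z\in\mathbb H.$$
Integrating this against an arbitrary $\mu$ proves the theorem. ∎

For a weight $w$ and grid cells $T_i$, the VPB of a diagram $D$ has coordinates $I_{\tau,i}(D)=\int_{T_i}\rho_\tau(D)\,w\,ds\,dt$. The formula survives both the passage to a grid and the rounding of the parameters.

**Corollary 3.14.** *In the setting of Theorem 3.13, let $w$ be positive and Lipschitz near $W$. There are a compact $K'\subset\mathbb H$ and constants $M',\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let the cells meeting $W$ cover it and have diameter at most $\varepsilon$, and let $|\tau'-\tau|,|\sigma'-\sigma|\le\varepsilon$. Then for each smooth $\varphi$ supported in $K$ there are coefficients $a_i,b_i$, vanishing unless $T_i$ meets $W$, such that every diagram $D$ satisfies*
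$$\Bigl|\sum_{z\in D}\varphi(z)-\sum_i\bigl(a_iI_{\tau',i}(D)+b_iI_{\sigma',i}(D)\bigr)\Bigr|\le M'\varepsilon\,\|\varphi\|_{C^n}\,\#(D\cap K').$$

*Proof.* Let $a_i$ and $b_i$ be the values of $g_1/w$ and $g_2/w$, extended by zero, at a point of $T_i$. For small $\varepsilon_0$, one compact set $K'$ contains the centers of all squares that meet these cells, for all the parameters allowed. On $T_i$ we have $|g_1-a_iw|+|g_2-b_iw|=O(\varepsilon\|\varphi\|_{C^n})$. Changing a parameter by at most $\varepsilon$ changes a square centered in $K'$ by a set of area $O(\varepsilon)$. So each point of $D\cap K'$ contributes an error $O(\varepsilon\|\varphi\|_{C^n})$ to (3.4.1), and the other points contribute none. ∎

A linear model built on two VPBs can thus approximate any smooth local additive statistic of the diagram. The error does not depend on the points outside $K'$, however many there are.

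## 4 Examples

### 4.1 Five rational parameters

Fix $y>0$ and $x_0\ge3y$. Let $D$ consist of the 31 points $(x_0+iy/5,\,y)$ with $|i|\le15$, and let $D_0$ be $D$ moved to the right by $y/10$. Take $\tau=j/10$ with $j\in\{1,3,5,7,9\}$. On the vertical band $|s-x_0|\le2y$, both blocks equal $j$ where $|t-y|\le\tau y$ and vanish elsewhere.

The two diagrams are disjoint. Yet for all five parameters of [3] and every weight, their VPBs agree on every cell inside the band. Longer rows make the band arbitrarily wide.

### 4.2 Five types of pairs

Theorems 3.6, 3.8 and 3.10 allow five patterns of answers, and each one occurs.

| $(\tau,\sigma)$ | $(q,r)$ | Diagrams, globally | Measures, globally | Diagrams, locally | Measures, locally |
|---|---|---|---|---|---|
| $\left(\frac3{10},\ \frac12\right)$ | $\left(\frac{13}7,\ 3\right)$ | no | no | no | no |
| $\left(2-\sqrt3,\ \frac{14-3\sqrt3}{13}\right)$ | $(\sqrt3,\ 3\sqrt3)$ | yes | no | no | no |
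| $\left(3-2\sqrt2,\ \frac{9-4\sqrt2}{7}\right)$ | $(\sqrt2,\ 2\sqrt2)$ | yes | no | yes | no |
| $\left(\sqrt2-1,\ \frac12\right)$ | $(1+\sqrt2,\ 3)$ | yes | yes | no | no |
| $(\sqrt2-1,\ 2-\sqrt3)$ | $(1+\sqrt2,\ \sqrt3)$ | yes | yes | yes | yes |

The second and third rows differ only because $3$ is odd and $2$ is even. The last pair, approximately $(0.414,\,0.268)$, also satisfies the hypotheses of Theorem 3.13.

## 5 Conclusion and future work

Two scale parameters are necessary to read a diagram locally from its persistence blocks, and two suitably chosen ones are sufficient. We have classified the pairs that work in all four versions of the problem. Under the hypotheses of Theorem 3.13, the recovery is linear and stable, with constants independent of the number of points.

We have not shown that the additional hypotheses of that theorem are necessary, and its proof gives constants far too large for numerical use. The window in Theorem 3.8 is explicit but not optimized. It also remains to classify the sets of three or more parameters that give local determination, and to treat the nonlinear length functions of [3], for which (3.1.1) fails.
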